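# The Worst-Case Cost of Asynchrony in Distributed Weight Balancing over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weight-balancing algorithm of Charalambous and Hadjicostis, each node of a fixed strongly connected digraph corrects its outgoing weights using a gain of its own choice. We ask how much slower the worst schedule of gains and delays can be than the best delay-free schedule, for worst-case initial weights. Gains lie in $[0,1-b]$, every node uses a gain of at least $b$ once in any $B$ consecutive steps, and delays are less than $B$. We prove that the slowdown is bounded in terms of $b$, $B$ and the sector constant $K$ of the balanced weights, independently of the number of nodes. This covers every digraph whose balanced weights decompose into cycles of bounded length. The bound is doubly exponential in $K^2$, and a double exponential is unavoidable. For fixed $b\le1/4$ and $B$, and all large $K$, the worst slowdown over digraphs with sector constant at most $K$ lies between $\exp(e^{\sqrt K})$ and $\exp(e^{O(K^2)})$. The lower bound uses no delays and only the gains $1/4$ and $3/4$.

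## I. Introduction

A weighted digraph is balanced when the incoming and outgoing weights have equal sums at every node. Charalambous and Hadjicostis [1] balance a digraph by letting each node $j$ remove a fraction $\beta_j$ of its own imbalance at each step. They determine the convergence rate for constant gains and synchronous updates. They remark in a footnote that asynchronous operation causes no difficulty. Their bistochastic variant has time-varying gains, and they leave the rate of the resulting switched system open.

Convergence under bounded asynchrony is classical [2], [3]; see also [4] for a general class of update schedules. The general rate guarantees for agreement with delays, such as [5], give times exponential in the number of nodes. Polynomial bounds are known for delay-free undirected networks with fixed degrees [6], and for undirected and Eulerian networks with independent Poisson clocks [7].

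The closest results concern constant gains. Peres and Sousi [8] proved that bounded, node-dependent changes of laziness alter the mixing time of a reversible chain by a bounded factor. Boczkowski, Peres and Sousi [9] showed that this fails for Eulerian digraphs, where such a change can turn $n^2$ into $n^{3/2}$.

Weight balancing is needed only when some links are one-way. We therefore ask how far a network can depart from reversibility before the schedule matters, and how much it then matters. We measure the departure by the sector constant $K$, a standard parameter of non-reversible Markov processes [10]. Proposition 1 bounds the slowdown caused by bounded asynchrony in terms of $K$, whatever the size of the network. Proposition 2 constructs digraphs on which the slowdown is doubly exponential in a power of $K$. We know of no earlier result of either kind for non-reversible networks.

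The upper bound borrows the rising-sun construction of F. Riesz, the contact-set strategy of the Krylov–Safonov theory [11], and the integration of entropy dissipation along a semigroup [12]. Its main new step is Lemma 2, which bounds entropy dissipation by relative-entropy dissipation under a sector condition. The lower bound uses phase locking by a periodic drive, a phenomenon known in stochastic thermodynamics [13]. Its main new step is a construction that permits locking although $K$ is small.

Sections II and III give the notation and the problem. Sections IV and V prove the upper and lower bounds. Section VI compares them with earlier guarantees, and Section VII concludes.

## II. Notation and Preliminaries

Let $\mathcal G$ be a strongly connected digraph with $n\ge2$ nodes and no self-loops. Node $j$ has in-neighbors $\mathcal N_j^-$ and out-degree $D_j$, and it places the same weight $w_j$ on all its outgoing edges. By the Perron–Frobenius theorem there is a unique $w^*>0$ with
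$$D_jw_j^*=\sum_{i\in\mathcal N_j^-}w_i^*,\qquad \sum_jD_jw_j^*=1.$$

Put $c_{ji}=w_i^*$ for $i\in\mathcal N_j^-$, and $c_{ji}=0$ otherwise. Define
$$\nu_j=D_jw_j^*,\qquad R_{ji}=c_{ji}/\nu_j,\qquad \mathcal L=R-I.$$
Then $R$ is an irreducible stochastic matrix with stationary distribution $\nu$.

Products, functions and inequalities of vectors are entrywise. We write $\langle z\rangle=\sum_j\nu_jz_j$ and $\operatorname{osc}z=\max z-\min z$. Since both marginals of $c$ equal $\nu$,
$$\langle\varphi\,\mathcal Lg\rangle=\sum_{j,i}c_{ji}\,g_i(\varphi_j-\varphi_i).\tag{1}$$

**Definition 1.** The *sector constant* of $\mathcal G$ is the least $K\ge0$ such that
$$\Big|\sum_{j,i}c_{ji}\operatorname{Im}(z_j\bar z_i)\Big|\le\frac K2\sum_{j,i}c_{ji}|z_j-z_i|^2\qquad\text{for all }z\in\mathbb C^n.\tag{2}$$
We write $\kappa=\max(K,1)$.

On a directed cycle of length $\ell$, the discrete Fourier transform gives $K=\cot(\pi/\ell)$. Hence $K\le\cot(\pi/\ell)$ whenever $c$ is a nonnegative combination of cycles of length at most $\ell$.

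## III. Problem Formulation

With gains $\beta_j[k]$ and delays $\tau_{ji}[k]$, the algorithm of [1] reads
$$w_j[k+1]=w_j[k]+\beta_j[k]\Big(\frac1{D_j}\sum_{i\in\mathcal N_j^-}w_i\big[k-\tau_{ji}[k]\big]-w_j[k]\Big).$$
In the variables $u_j=w_j/w_j^*$, it becomes
$$u_j[k+1]=(1-\beta_j[k])u_j[k]+\beta_j[k]\sum_iR_{ji}\,u_i\big[k-\tau_{ji}[k]\big].\tag{3}$$
The weights are balanced exactly when $u$ is a constant vector.

**Definition 2.** Let $0<b\le1/2$, and let $B\ge1$ be an integer. A *$(b,B)$-schedule* has gains in $[0,1-b]$ and delays in $\{0,\dots,B-1\}$. In addition, among any $B$ consecutive steps, each node has a gain of at least $b$ at least once.

Let $\Delta[k]$ be the difference between the largest and smallest of the values $u_j[k']$, over all $j$ and $k-B<k'\le k$. This spread is nonincreasing. We compare two halving times.

1. $T_{b,B}$ is the least $k$ such that $\Delta[k]\le\Delta[0]/2$ for **every** $(b,B)$-schedule and every initial history.
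2. $T_*$ is the least $k$ such that **some** delay-free sequence of $k$ gain vectors in $[0,1]^n$ halves $\operatorname{osc}u$ for every initial vector.

Every $(b,B)$-schedule converges with geometric rate at least $(\ln2)/T_{b,B}$. No choice of constant gains halves the spread faster than $T_*$. Our aim is to bound $T_{b,B}/T_*$. Since (3) commutes with affine changes of $u$, positivity of the initial weights is no restriction.

**Remark 1.** The imbalance of node $j$ is $\nu_j(\mathcal Lu)_j$, so the absolute balance used in [1] is at most $\Delta$.

Conversely, let $\Phi$ be the product of the $T_*$ stochastic update matrices in the definition of $T_*$. Telescoping gives $\|\Phi u-u\|_\infty\le T_*\|\mathcal Lu\|_\infty$, and so $\operatorname{osc}u\le4T_*\|\mathcal Lu\|_\infty$.

For the constant gain $1/2$ without delays, comparing consecutive binomial distributions gives $\|\mathcal Lu[k]\|_\infty\le k^{-1/2}\operatorname{osc}u[0]$. That gain therefore halves the spread within $64T_*^2$ steps.

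## IV. A Size-Independent Bound on the Slowdown

### A. Description of the bound

**Proposition 1.** *Let $A=4B/b^2$. On every strongly connected digraph,*
$$T_{b,B}\le T_*\exp\big(A^{226\kappa^2}\big)\qquad\text{and}\qquad T_{b,B}\le\exp(4300\,AT_*).$$

We approximate each trajectory from below by a function that rises with slope at most $\sigma$. An entropy estimate then shows that each doubling of $\sigma$ enlarges the set where the two agree by a fixed amount.

Fix a $(b,B)$-schedule and an initial history in $[0,1]$, so that $0\le u\le1$ throughout. Interpolate $u$ linearly between integer times. For $t\in(k,k+1)$ with $k\ge0$,
$$\dot u_j(t)=a_j(t)\big(y_j(t)-u_j(t)\big),\qquad a_j(t)=\frac{\beta_j[k]}{1-(t-k)\beta_j[k]},\tag{4}$$
where $y_j(t)$ is the delayed sum in (3). It uses values from times in $[t-B,t]$.

We have $\beta_j[k]\le a_j(t)\le1/b$. Moreover, $\int_t^{t+B}a_j\ge b$ for all $t\ge0$. Indeed, if no full step in this interval has gain at least $b$, then both partial steps do, and their lengths sum to one.

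For $\sigma>0$ and $t\ge0$, define the envelope and its deficit by
$$v_j^\sigma(t)=\min\Big\{\sigma t,\ \min_{0\le s\le t}\big[u_j(s)+\sigma(t-s)\big]\Big\},\qquad h_j^\sigma=\sigma-\dot v_j^\sigma.$$
The contact set is $E_\sigma=\{(j,t):v_j^\sigma(t)=u_j(t)\}$.

We have $0\le v^\sigma\le\min(u,\sigma t)$, and $v^\sigma$ is nondecreasing in $\sigma$. Hence $E_\sigma\subseteq E_{2\sigma}$. The function $\sigma t-v_j^\sigma(t)$ is the running maximum of $\max(0,\sigma t-u_j(t))$. Therefore, almost everywhere,
$$h^\sigma=(\sigma-\dot u)\,1_{E_\sigma}\ge0.\tag{5}$$

**Lemma 1.** *Let $\Lambda=3B/b$ and $f^\sigma=\Lambda\sigma\mathbf 1-\mathcal Lv^\sigma$. Then $f^\sigma>0$ and $f^\sigma(0)=\Lambda\sigma\mathbf 1$. Almost everywhere,*
$$\dot f^\sigma=\mathcal Lh^\sigma,\qquad bh^\sigma\le f^\sigma.$$

*Proof.* We drop the superscript. The initial value and the differential equation follow from $\mathcal L\mathbf 1=0$.

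The inequality $v_i(t)\le u_i(s)+\sigma(t-s)$ holds for all $s\le t$, including negative $s$, because $u\ge0$. Thus
$$y_j(s)\ge(Rv)_j(t)-\sigma(t-s+B),\qquad0\le s\le t.\tag{6}$$
Fix $j$ and $t$, and put $e(s)=(Rv)_j(t)-\sigma(t-s+B)-u_j(s)$. Then $e(0)\le0$, and (4) and (6) give $\dot e\le\sigma-a_je$. Consequently,
$$e(s)\le\sigma\int_0^s\exp\Big(-\int_r^sa_j\Big)dr\le\sigma B\sum_{l\ge0}\exp(-lb)\le\sigma B(1+1/b).$$
Minimizing $u_j(s)+\sigma(t-s)$ over $s$, and using $Rv\le\sigma t\mathbf 1$, we obtain
$$(\mathcal Lv)_j\le\sigma B(2+1/b)\le2\sigma B/b.$$
In particular, $f>0$.

On $E_\sigma$ we have $h_j=\sigma+a_j(v_j-y_j)$. By (6), $v_j-y_j\le2\sigma B/b-(\mathcal Lv)_j$, and the right side is nonnegative. Since $a_j\le1/b$, it follows that $bh_j\le f_j$. Off $E_\sigma$, we have $h_j=0$. ∎

For $W>0$, let $\mu$ be the probability measure $\nu\otimes dt/W$ on pairs $(j,t)$ with $0\le t\le W$. Write $\mathbb E$ for its expectation.

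**Lemma 2.** *Let $f>0$ be Lipschitz on $[0,W]$, with $f(0)=\mathbf 1$. Suppose that $\dot f=\mathcal Lh$ and $0\le bh\le f$ almost everywhere, and that $\bar h=\mathbb Eh>0$. Then*
$$\mathbb E\Big[\frac h{\bar h}\ln\frac h{\bar h}\Big]\le28\kappa^2\ln\frac1{b\bar h}.$$

*Proof. Step 1: an inequality for positive vectors $f$ and $h$.* Put
$$x_{ji}=\ln(h_j/f_j)-\ln(h_i/f_i),\qquad\psi(x)=e^x-1-x,$$
and define
$$\mathcal I=\sum c_{ji}h_i\ln\frac{h_i}{h_j},\qquad\mathcal J=\sum c_{ji}h_i\psi(x_{ji}),\qquad\mathcal H=\sum c_{ji}\big(\sqrt{h_j}-\sqrt{h_i}\big)^2.$$
The inequality $h_i\ln(h_i/h_j)\ge2h_i-2\sqrt{h_ih_j}$ and the equality of the marginals of $c$ give $\mathcal I\ge\mathcal H$. We claim that
$$\langle\ln f\cdot\mathcal Lh\rangle\le-\tfrac12\mathcal I+14\kappa^2\mathcal J.\tag{7}$$

Apply (2), with $\kappa$ in place of $K$, to $z_j=\sqrt{h_j}\exp\big(2\mathrm i\kappa\ln(h_j/f_j)\big)$. After division by $2\kappa$, this gives
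$$-\sum c_{ji}\sqrt{h_ih_j}\,\chi(x_{ji})\le\frac{\mathcal H}4,\qquad\chi(x)=\frac{\sin2\kappa x}{2\kappa}+\sin^2\kappa x.\tag{8}$$
On each edge, with $x=x_{ji}$ and $\chi=\chi(x)$,
$$\begin{aligned}-h_ix&=-\sqrt{h_ih_j}\,\chi+\sqrt{h_i}\big(\sqrt{h_j}-\sqrt{h_i}\big)\chi+h_i(\chi-x)\\&\le-\sqrt{h_ih_j}\,\chi+\tfrac14\big(\sqrt{h_j}-\sqrt{h_i}\big)^2+h_i(\chi^2+\chi-x).\end{aligned}\tag{9}$$
The function $\chi$ satisfies
$$\chi(0)=0,\quad\chi'(0)=1,\quad|\chi|\le3/2,\quad|\chi'|\le\sqrt2\,\kappa,\quad|\chi''|\le2\sqrt2\,\kappa^2.$$
Hence $\chi^2+\chi-x$ is at most $4\kappa^2x^2$ for $|x|\le1$, and at most $5|x|$ otherwise. Since $\psi(x)\ge\min(x^2,|x|)/e$, it is always at most $14\kappa^2\psi(x)$.

Summing (9) and using (8), we get
$$-\sum c_{ji}h_ix_{ji}\le\tfrac12\mathcal H+14\kappa^2\mathcal J.$$
By (1), the left side of (7) equals $-\mathcal I-\sum c_{ji}h_ix_{ji}$. This proves (7).

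*Step 2: integration in time.* For $s>0$, put $f^{(s)}=e^{s\mathcal L}f$ and $h^{(s)}=e^{s\mathcal L}h$. At each time $t$, the vector $h^{(s)}$ is either positive or zero. Let $\mathcal I(s,t)$ and $\mathcal J(s,t)$ be the corresponding quantities, defined as zero in the second case.

We have $\partial_tf^{(s)}=\mathcal Lh^{(s)}$ and $\langle f^{(s)}\rangle=1$. The entropy $\langle f^{(s)}\ln f^{(s)}\rangle$ vanishes at $t=0$ and is nonnegative at $t=W$. Its time derivative is the left side of (7) for the smoothed pair. Therefore
$$\int_0^W\mathcal I(s,t)\,dt\le28\kappa^2\int_0^W\mathcal J(s,t)\,dt.\tag{10}$$

*Step 3: integration in $s$.* By (1),
$$\partial_s\langle h^{(s)}\ln h^{(s)}\rangle=-\mathcal I,\qquad\partial_s\big\langle h^{(s)}\ln(h^{(s)}/f^{(s)})\big\rangle=-\mathcal J.$$
Put $\theta(t)=\langle h(t)\rangle$. As $s\to\infty$, we have $h^{(s)}\to\theta\mathbf 1$ and $f^{(s)}\to\mathbf 1$. Thus
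$$\int_0^\infty\mathcal I\,ds=\langle h\ln h\rangle-\theta\ln\theta,\qquad\int_0^\infty\mathcal J\,ds=\Big\langle h\ln\frac hf\Big\rangle-\theta\ln\theta\le\theta\ln\frac1{b\theta}.$$
Integrate (10) over $s$, using that both integrands are nonnegative. By concavity,
$$\mathbb E[h\ln(bh)]\le(28\kappa^2-1)\,\mathbb E\Big[\theta\ln\frac1{b\theta}\Big]\le(28\kappa^2-1)\,\bar h\ln\frac1{b\bar h}.$$
Adding $\bar h\ln(1/(b\bar h))$ and dividing by $\bar h$ proves the lemma. ∎

**Lemma 3.** *If $\mathcal Lv\le\alpha\mathbf 1$ with $\alpha\ge0$, then*
$$\langle v\rangle\le\min v+8\alpha T_*+\tfrac1{16}\operatorname{osc}v.$$

*Proof.* Run the gain sequence defining $T_*$ four times, starting from $v^{[0]}=v$. Each step has the form $v^{[k+1]}=(I+\Gamma_k\mathcal L)v^{[k]}$, where $\Gamma_k$ is diagonal with entries in $[0,1]$.

The update matrices are stochastic, and each maps $v$ to a vector at most $v+\alpha\mathbf 1$. Hence $v^{[k]}\le v+k\alpha\mathbf 1$. Also,
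$$\mathcal Lv^{[k+1]}=(I-\Gamma_k+R\Gamma_k)\,\mathcal Lv^{[k]},$$
and this matrix is nonnegative and preserves $\langle\cdot\rangle$. It follows that
$$\langle(\mathcal Lv^{[k]})_-\rangle=\langle(\mathcal Lv^{[k]})_+\rangle\le\alpha,$$
so $\langle v^{[k]}\rangle\ge\langle v\rangle-k\alpha$. At $k=4T_*$, we also have $\langle v^{[k]}\rangle\le\min v^{[k]}+\frac1{16}\operatorname{osc}v$. Combining these bounds proves the lemma. ∎

*Proof of Proposition 1.* Normalize the initial history to have minimum $0$ and maximum $1$. Take $W=\lceil300\Lambda T_*\rceil$. Replacing $u$ by $1-u$ if necessary, assume that $\mu(u\ge1/2)\ge1/2$.

Let $\eta$ be the minimum of $u_j[k]$ over all $j$ and $W-B<k\le W$. We bound $\eta$ from below. Throughout, $\sigma$ is any slope with $\sigma W>32\eta$.

*The total deficit.* We have $\min v^\sigma(W)\le\eta+\sigma B$ and $\operatorname{osc}v^\sigma(W)\le\sigma W$. Lemma 1 allows us to apply Lemma 3 with $\alpha=\Lambda\sigma$, which gives
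$$\langle v^\sigma(W)\rangle\le\eta+9\Lambda\sigma T_*+\sigma W/16\le\sigma W/8.$$
Since $\mathbb Eh^\sigma=\sigma-\langle v^\sigma(W)\rangle/W$, we obtain
$$\tfrac78\sigma\le\mathbb Eh^\sigma\le\sigma.\tag{11}$$

*The deficit cannot concentrate.* Put $p=h^\sigma/\mathbb Eh^\sigma$. Apply Lemma 2 to $f^\sigma/(\Lambda\sigma)$ and $h^\sigma/(\Lambda\sigma)$. Since $8\Lambda/(7b)\le A$, it gives $\mathbb E[p\ln p]\le28\kappa^2\ln A$.

For any measurable set $S$, the log-sum inequality gives
$$\mathbb E[p\ln p]\ge\mathbb E[p1_S]\ln(1/\mu(S))-\ln2.$$
As $A\ge16$, we conclude that
$$\mathbb E[p1_S]\ge\tfrac18\quad\Longrightarrow\quad\mu(S)\ge1/N,\tag{12}$$
with $N=A^{226\kappa^2}$.

Alternatively, $0\le v^\sigma\le\sigma W$ gives $f^\sigma\le2\sigma W$, and hence $p\le16W/(7b)$. So (12) also holds with $N=4300AT_*$, which is at least $19W/b$. We continue with either value of $N$.

*The contact set grows.* Suppose that $\mu(E_\sigma)\le1/2$. By (5), $h^{2\sigma}=h^\sigma+\sigma$ almost everywhere on $E_\sigma$. Using (11) for both slopes,
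$$\mathbb E\big[h^{2\sigma}1_{E_{2\sigma}\setminus E_\sigma}\big]\ge\tfrac74\sigma-\sigma-\tfrac12\sigma=\tfrac14\sigma\ge\tfrac18\mathbb Eh^{2\sigma}.$$
Now (12), for slope $2\sigma$, gives $\mu(E_{2\sigma})\ge\mu(E_\sigma)+1/N$.

Consequently, $\mu(E_{2^J\sigma})>1/2$ for $J=\lfloor N/2\rfloor+1$. This contact set must meet $\{u\ge1/2\}$. At a common point,
$$1/2\le u=v^{2^J\sigma}\le2^J\sigma W.$$
Letting $\sigma W\downarrow32\eta$ gives $\eta\ge2^{-J-6}$. We have shown that
$$\Delta[W]\le(1-2^{-J-6})\,\Delta[0].$$
A shifted $(b,B)$-schedule is again a $(b,B)$-schedule, so $T_{b,B}\le2^{J+6}W$. This is at most $e^NT_*$ for the first value of $N$, and at most $e^N$ for the second. ∎

**Remark 2.** The proof uses only that $R$ is irreducible and stochastic, with $c_{ji}=\nu_jR_{ji}$. It therefore applies to every consensus iteration of the form (3).

With $B=1$, it gives a geometric rate for the switched system of [1] whenever the gains stay in $[b,1-b]$. We do not claim that the adaptive rule in their Algorithm 2 keeps its gains in that interval.

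**Remark 3.** Suppose that the initial history satisfies $w\le w^*/\max_j\nu_j$ and is positive. The inequality persists under (3), so the self-weights $1-D_jw_j[k]$ are nonnegative. Adding them gives column-stochastic matrices that converge to a bistochastic matrix with the rate above. On an Eulerian digraph, any positive initial weights of at most $1/n$ qualify.

### B. Illustrative Example

Suppose that the $m$ edges of $\mathcal G$ can be partitioned into directed cycles of length at most $\ell$. Then $w^*$ is constant and $K\le\cot(\pi/\ell)$. The matrix $R$ is the simple random walk on the reversed digraph.

The lazy walk on a connected Eulerian digraph has mixing time $O(mn)$ [9, Theorem 1.2]. Thus $T_*=O(mn)$, and for fixed $b$, $B$ and $\ell$,
$$T_{b,B}=O(mn).$$
This holds even when the delays vary by edge and messages arrive out of order.

## V. Digraphs with a Doubly Exponential Slowdown

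### A. Description of the construction

**Proposition 2.** *For every integer $d\ge1$, there are a strongly connected digraph $\mathcal G_d$ and an integer $L\ge(3d)^d$ such that*
$$K\le830d^2,\qquad T_*\le18L,\qquad T_{1/4,\,1}\ge\frac{e^{L/72}}{600}.$$
*The last bound is achieved by a periodic, delay-free schedule with gains in $\{1/4,3/4\}$.*

The construction separates two kinds of distance. All directed trips around the network are long and of similar length, which lets the schedule sustain a rotating wave. There are also short connections that alternate in direction. A signal cannot follow them, but they contribute to the right side of (2) and keep $K$ small.

Call an acyclic digraph a *piece* if it has a source and a sink, and every node lies on a directed path between them. A *necklace* consists of twelve pieces in cyclic order, with each sink identified with the next source.

**Lemma 4.** *Suppose that every source-to-sink path in every piece of a necklace has between $L$ and $3L/2$ edges, where $L$ is a positive integer. Then $T_*\le18L$. Moreover, a periodic, delay-free schedule with gains in $\{1/4,3/4\}$ gives $T_{1/4,1}\ge e^{L/72}/600$.*

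*Proof.* Give one junction gain $0$ and every other node gain $1$. Every backward path reaches that junction within $18L$ edges, so $u[18L]$ is constant. Hence $T_*\le18L$.

For the lower bound, assign each junction to the piece whose sink it is. Let $P(j)\in\mathbb Z_{12}$ be the piece containing $j$, and put
$$\xi_j[k]=3LP(j)-k\pmod{36L}.$$
Set $\beta_j[k-1]=3/4$ if $\xi_j[k]\bmod18L$ lies in $[0,9L)$, and $\beta_j[k-1]=1/4$ otherwise. Set $u_j[0]=1$ if $\xi_j[0]$ is at distance less than $9L$ from $36L\mathbb Z$, and $u_j[0]=0$ otherwise.

The value $u_j[k]$ is the expected initial value reached by a walker that goes backward in time from $(j,k)$. At each step it hops according to $R$ with probability equal to the gain, and otherwise stays. Realize the hop decisions by comparing the gains with independent uniform variables.

Along the walk, lift $\xi$ to the integers. It increases by $1$ at each step, and also decreases by $3L$ whenever the piece changes. An interval with $C$ changes of piece contains between $(C-1)L$ and $(C+1)3L/2$ hops.

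Suppose that the walker starts with $|\xi|\le3L$, and consider the first time that $|\xi|\ge9L$.

* **Upward exit.** Take the maximal preceding interval on which $\xi\ge0$, and let $s$ be its number of steps. It starts with $\xi\le3L$, and all its gains are $3/4$. Thus $s-3LC\ge6L$. It follows that $s\ge L$ and that the interval contains at most $s/2$ hops.
* **Downward exit.** Take the maximal preceding interval on which $\xi<0$. It starts with $\xi\ge-3L$, and all its gains are $1/4$. Thus $3LC-s\ge6L$. The interval contains at least $s/3+L$ hops, so again $s\ge L$.

For a fixed interval of $s$ steps, Hoeffding's inequality bounds the probability of either deviation by $e^{-s/72}$. A union bound over starting times and lengths shows that an exit occurs within $k$ steps with probability at most
$$2k\sum_{s\ge L}e^{-s/72}\le150k\,e^{-L/72}.$$
The same estimate holds for a walker starting within $3L$ of $18L$. At every time $k$, nodes of both kinds exist. Therefore
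$$\Delta[k]\ge1-300k\,e^{-L/72}.$$
Since $\Delta[0]=1$, the lemma follows. ∎

*Proof of Proposition 2.* Put $q=3d+1$ and $M=2q+1$. Let $H_0$ be a directed path with two edges. Build $H_{r+1}$ from $H_r$ as follows.

1. Take a source $\mathsf s$, a sink $\mathsf t$, and two lanes of nodes $\mathsf a_0,\dots,\mathsf a_q$ and $\mathsf c_0,\dots,\mathsf c_q$. Add the edges $\mathsf s\to\mathsf a_0$ and $\mathsf c_q\to\mathsf t$.
2. Add the $M$ *cross edges* $\mathsf a_i\to\mathsf c_i$ for $0\le i\le q$, and $\mathsf a_i\to\mathsf c_{i+1}$ for $0\le i<q$.
3. Each cross edge $\mathsf a_i\to\mathsf c_{i'}$ determines a *route*
$$\mathsf s,\ \mathsf a_0,\dots,\mathsf a_i,\ \mathsf c_{i'},\dots,\mathsf c_q,\ \mathsf t.$$
For every step along a lane in every route, insert a fresh copy of $H_r$, identifying its source and sink with the ends of that step.

Let $\mathcal G_d$ be the necklace of twelve copies of $H_d$.

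*Path lengths.* A source-to-sink path in $H_{r+1}$ traverses $q-1$ or $q$ copies of $H_r$ and three other edges. The shortest such path in $H_d$ therefore has length $L\ge(3d)^d$. The longest has length at most
$$\big(1+\tfrac1{3d}\big)^dL<\tfrac32L.$$
Lemma 4 gives both time estimates.

*Balanced weights.* Define a unit flow through each $H_r$ recursively, by sending $1/M$ along each route. The source of a piece has a single outgoing edge. Hence all edges leaving a lane node other than $\mathsf c_q$ carry $1/M$, while $\mathsf c_q$ has only one outgoing edge.

By induction, every node splits its flow equally among its outgoing edges. On $\mathcal G_d$, this circulation is therefore a positive multiple of $c$. Scaling does not affect (2).

*The sector constant.* Let $\phi$ be the unit flow on $H_r$. For complex values $z$ on its nodes, put
$$\mathcal A_r=\sum_{i\to j}\phi_{ji}\operatorname{Im}(z_j\bar z_i)-\operatorname{Im}(z_{\mathsf t}\bar z_{\mathsf s}),\qquad\mathcal E_r=\sum_{i\to j}\phi_{ji}|z_j-z_i|^2.$$
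We prove by induction that
$$|\mathcal A_r|\le3(M^2+2)\mathcal E_r,\qquad|z_{\mathsf t}-z_{\mathsf s}|^2\le(M^2+2)\mathcal E_r.\tag{13}$$
For $r=0$, the constants $1/2$ and $2$ suffice.

In $H_{r+1}$, consider the $M+2$ edges added in steps 1 and 2. Let $\mathcal E'$ be their contribution to $\mathcal E_{r+1}$, and let $\rho$ be the sum of $|z_j-z_i|$ over them. Their flows are $1/M$ for the cross edges and $1$ for the other two. By Cauchy–Schwarz,
$$\rho^2\le(M^2+2)\mathcal E'.$$
Ignoring directions, these edges connect $\mathsf s$, $\mathsf t$ and all lane nodes. Any two of the corresponding values of $z$ are thus within $\rho$ of each other. This proves the second bound in (13).

View a route as a polygonal path in $\mathbb C$. The increment of a lane step is bounded by the sum of two cross-edge increments. Each cross edge is used in this way at most once per lane, so the route has length at most $3\rho$.

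The route's area term is
$$\sum_{\text{steps }i\to j}\operatorname{Im}(z_j\bar z_i)-\operatorname{Im}(z_{\mathsf t}\bar z_{\mathsf s}),$$
which is invariant under translations of $z$. Taking $z_{\mathsf s}=0$ and writing each summand as $\operatorname{Im}((z_j-z_i)\bar z_i)$ bounds its modulus by $3\rho^2$. Finally,
$$\mathcal A_{r+1}=\frac1M\sum_{\text{routes}}(\text{area term})+\frac1M\sum_{\text{copies}}\mathcal A_r,\qquad\mathcal E_{r+1}=\mathcal E'+\frac1M\sum_{\text{copies}}\mathcal E_r.$$
The route terms contribute at most $3(M^2+2)\mathcal E'$, and the induction hypothesis handles the copies. This proves (13), with a constant that does not grow with $r$.

On the necklace, the sum on the left of (2) consists of twelve terms $\mathcal A_d$ and the area term of the twelve junctions. The cycle bound of Section II bounds the latter by
$$\tfrac12\cot(\pi/12)\sum|z_{\mathsf t}-z_{\mathsf s}|^2\le2\sum|z_{\mathsf t}-z_{\mathsf s}|^2.$$
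By (13), the total is at most $5(M^2+2)\sum\mathcal E_d$. Hence $K\le10(M^2+2)\le830d^2$. ∎

**Corollary 1.** *Fix $b\le1/4$ and $B\ge1$. Let $F(K)$ be the supremum of $T_{b,B}/T_*$ over all strongly connected digraphs with sector constant at most $K$. For all sufficiently large $K$,*
$$\exp\big(e^{\sqrt K}\big)\le F(K)\le\exp\big((4B/b^2)^{226K^2}\big).$$

*Proof.* The upper bound is Proposition 1. For the lower bound, a constant initial history shows that $T_{b,B}\ge T_{1/4,1}$. Apply Proposition 2 with $d=\lfloor\sqrt{K/830}\rfloor$. It gives $\ln\ln F(K)\ge d\ln(3d)-O(1)$, which exceeds $\sqrt K$ for large $K$. ∎

### B. Illustrative Example

The directed ring with $n$ nodes has $T_*\le n-1$. If $12$ divides $n$, Lemma 4 gives $T_{1/4,1}\ge e^{n/864}/600$. With delays, the ring also shows that the exponent in the second bound of Proposition 1 has the correct order in $BT_*$.

**Proposition 3.** *On the directed ring with $n\ge2$ nodes, for $B\ge4$,*
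$$T_{1/2,B}\ge\tfrac14(4/3)^{n\lfloor B/2\rfloor}-1.$$

*Proof.* Put $\delta=2\lfloor B/2\rfloor$, $H=n\delta/2$ and $\lambda=3/4$. Write $k-j\delta=lH+t$ with $1\le t\le H$. Call $t$ the *age* of $(j,k)$, and call $\epsilon_j[k]=l\bmod2$ its *color*. Both are well defined for $j\in\mathbb Z_n$. Initialize $u$ to the colors.

Use gain $1/2$. When $(j,k+1)$ has age $t$, let node $j$ read node $j-1$ with delay $\max(0,t+\delta-1-H)$, which is less than $B$. The value read has the same color as $(j,k+1)$, and has age $\min(t+\delta-1,H)$.

The node's own previous value has the same color and age $t-1$, unless $t=1$. In that case, its error from the new color is at most $1=\lambda^0$. Since $(1+\lambda^\delta)/2\le\lambda$, induction gives
$$|u_j[k]-\epsilon_j[k]|\le\lambda^t+\max(k,0)\,\lambda^H,$$
where $t$ is the age of $(j,k)$. Every window of $B$ steps contains both colors at age $H$. Thus $\Delta[k]\ge1-2(k+1)\lambda^H$, while $\Delta[0]=1$. ∎

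## VI. Comparisons

The general bounds in [5] allow changing topologies and are exponential in the number of nodes. For a fixed topology and fixed $b$, the second bound of Proposition 1 gives $\exp(O(BT_*))$. This is polynomial in $n$ whenever $BT_*=O(\log n)$, and Proposition 3 shows that the order of the exponent cannot be improved in general. For fixed $b$ and $B$ and a bounded sector constant, the first bound is linear in $T_*$.

Relative to [8], the gains may vary adversarially in time, information may be delayed, and the chain need not be reversible. Relative to [9], the possible effect of the gains grows from a polynomial factor to an exponential one once they vary in time. In particular, Remark 1 shows that the constant gain $1/2$ needs only $O(L^2)$ steps on $\mathcal G_d$, while switching between $1/4$ and $3/4$ can require $e^{\Omega(L)}$ steps.

Two networks on $\mathbb Z_r^2$, with $n=r^2$ and $12\mid r$, illustrate the distinction. A standard Fourier estimate shows that the constant gain $1/2$ halves the spread in $O(n)$ steps on both.

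| Edge directions | Sector constant | Worst halving time, for fixed $b\le1/4$ and $B$ |
|---|---|---|
| $(1,0),(0,1),(-1,-1)$ | at most $1/\sqrt3$ | $O(n)$ |
| $(1,0),(0,1)$ | at least $\cot(\pi/r)$ | at least $e^{\Omega(\sqrt n)}$ |

The first edge set partitions into directed triangles, so Proposition 1 applies. On the second, functions of the sum of the two coordinates evolve as on the directed ring of length $r$, so Lemma 4 applies. Its schedule is deterministic; with independent Poisson clocks, the expected consensus time is polynomial on both networks [7].

## VII. Conclusions and Future Directions

A bound on the sector constant limits the cost of bounded asynchrony to a factor independent of the network size. The worst such factor is doubly exponential in a power of that constant.

We have not determined the power, which lies between $1/2$ and $2$, and we have not optimized the numerical constants. For digraphs whose balanced weights decompose into cycles of length at most $\ell$, our lower bound is exponential in $\ell$, while our upper bound is doubly exponential in $\ell^2$. Finally, the lower bounds use specially chosen initial weights. Their counterparts for the all-ones initialization of [1] remain to be studied.
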